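# On Calmness of the Argmin Mapping under Quadratic Growth: The Weakest Constraint Qualification for Inequality Constrained $C^{1,1}$ Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Klatte and Kummer derived calmness of the argmin mapping from a level set condition that forces linear growth of the objective. We determine when quadratic growth is enough, allowing nonconvex problems, non-isolated minimizers and nonunique multipliers. For a $C^{1,1}$ objective and closed feasible sets with uniformly calm metric projections, quadratic growth is equivalent to calmness under joint perturbations of the feasible set and Lipschitz perturbations of the objective. For finitely many $C^{1,1}$ inequalities satisfying the Mangasarian–Fromovitz condition, quadratic growth implies calmness for every $C^{1,1}$ objective if and only if every system obtained by turning some of the active inequalities into equations is calm. This condition is strictly weaker than the constant rank condition. If it fails, right-hand side perturbations alone destroy calmness for a suitable objective. Under $C^1$ perturbations of the constraints, the Mangasarian–Fromovitz condition is necessary as well, unless the linearized cone is trivial.

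**Keywords** Calm multifunctions · Optimal set mapping · Quadratic growth · Non-isolated minimizers · Constraint qualifications · Metric projection

**Mathematics Subject Classification** 49J53 · 49K40 · 90C30 · 90C31

## 1 Introduction

This paper deals with finite-dimensional optimization problems whose objective and feasible set are perturbed. The argmin mapping is *calm* if, near a reference solution, the distance from a perturbed global minimizer to the original solution set $S$ is at most proportional to the size of the perturbation. Precise definitions are given in Sect. 2.

For canonically perturbed linear semi-infinite programs with a Slater point, Cánovas et al. [1] proved that this property is equivalent to calmness of a level set mapping. Klatte and Kummer [2] asked how far such a reduction to inequality systems extends. They proved sufficiency in a very general model, and they showed that necessity fails already for convex quadratic data. Hölder versions for convex semi-infinite programs are given in [3]. The obstacle is that the level set condition forces the objective to grow linearly away from $S$, whereas the typical growth in nonlinear programming is quadratic.

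Quadratic growth yields calmness when the feasible set is fixed [4, Prop. 4.32]. When the feasible set moves, the general estimates have only the Hölder order $1/2$; see [4, Sect. 4.4] and [5]. The Mangasarian–Fromovitz constraint qualification (MFCQ) does not improve this order. Lipschitz estimates are known for isolated solutions under stronger second-order conditions [6–8]. For non-isolated solutions, the closest results we know are those of Shapiro [9], whose assumptions include linear independence of the active gradients, of Bonnans and Ioffe [10] for convex programs, and of Klatte [11] for quadratic objectives and polyhedral feasible set mappings. These results leave open *for which constraint systems quadratic growth implies calmness*.

We answer this question for finitely many inequalities and $C^{1,1}$ data, i.e., functions with locally Lipschitz gradients. There are three results.

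(a) For arbitrary closed feasible sets, it suffices to test the objectives $\|x-w\|^2$. If their argmin mappings are calm uniformly in $w$, then quadratic growth characterizes calmness for every $C^{1,1}$ objective, with Lipschitz perturbations of the objective allowed (Theorem 3.1).

(b) Under MFCQ, quadratic growth implies calmness for every $C^{1,1}$ objective if and only if the constraints have *calm faces*. This means that all systems obtained by turning some active inequalities into equations are calm (Theorem 4.1). The condition has an explicit form and is strictly weaker than the constant rank constraint qualification (CRCQ) of Janin [12].

(c) For $C^1$ perturbations of the constraints, MFCQ is itself necessary, unless the linearized cone is trivial (Theorem 4.2). For right-hand side perturbations, CRCQ suffices without MFCQ (Corollary 4.1).

Several ingredients come from earlier work. Calmness of the face systems was used by Henrion, Outrata and Surowiec [13] to compute coderivatives of normal cone mappings. Lipschitz dependence of projections onto moving convex sets under MFCQ and CRCQ is known [14, Sect. 4.7]. The proof of (a) uses the forward-backward envelope from the theory of splitting methods [15, 16] to reduce the problem to the classical argument for a fixed feasible set. The main work lies in the necessity part of (b). There we construct, from any non-calm face, one objective that is unstable along a whole sequence of scales.

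Section 2 introduces the model and recalls the theorem of [2]. Section 3 treats abstract feasible set mappings, Sect. 4 treats nonlinear programs, and Sect. 5 concludes.

## 2 Notation and Preliminaries

The space $\mathbb R^n$ carries the Euclidean norm $\|\cdot\|$, with closed unit ball $B$ and closed balls $B(x,r)$. For vectors indexed by constraints, $|\cdot|$ is the sum norm. We put $a_+=\max\{a,0\}$. In proofs, $c$ and $C$ are positive constants that may change from line to line.

Let $T$ be a linear space with a seminorm, let $M:T\rightrightarrows\mathbb R^n$ have closed values, and let $\bar x\in M(0)$. Fix a closed ball $\Omega$ of positive radius around $\bar x$. Our model is

$$P(t,p):\qquad f(x)+p(x)\to\min_x\quad\text{s.t. } x\in M(t).\tag{1}$$

The perturbation $p:\mathbb R^n\to\mathbb R$ is continuous and is Lipschitz on $\Omega$. Its seminorm $\|p\|$ is its least Lipschitz constant on $\Omega$. The set of global minimizers of (1) is denoted by $\Psi(t,p)$, and $S:=\Psi(0,0)$.

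We call $f:\mathbb R^n\to\mathbb R$ an *admissible objective* if it is continuous, it is $C^{1,1}$ near $\bar x$, and $\bar x\in S$. In this case $S$ is closed, and we put $v:=f(\bar x)$.

A multifunction $\Phi$ from a seminormed space to $\mathbb R^n$, with $\bar x\in\Phi(0)$, is *calm* at $(0,\bar x)$ if there are $\varepsilon,\varrho>0$ with

$$\Phi(t)\cap B(\bar x,\varepsilon)\subset\Phi(0)+\varrho\|t\|B\qquad\text{whenever }\|t\|\le\varepsilon.\tag{2}$$

Unless stated otherwise, calmness refers to this point. Pairs $(t,p)$ have the seminorm $\|t\|+\|p\|$. The left-hand side of (2) may be empty.

An admissible objective has *quadratic growth* if, for some $\kappa>0$,

$$f(x)\ge v+\kappa\operatorname{dist}(x,S)^2\qquad\text{for all }x\in M(0)\text{ near }\bar x.\tag{3}$$

Our starting point is the following result [2, Thm. 3.1].

**Proposition 2.1** *Let $T$ be normed, let $M$ have a closed graph, and let $\tilde f(x,t)$ be Lipschitz near $(\bar x,0)$. Let $\bar x$ minimize $f=\tilde f(\cdot,0)$ on $M(0)$ with value $v$. Assume that $M$ is calm, that $\operatorname{dist}(\bar x,M(t))=O(\|t\|)$, and that*

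$$L(t,\mu):=\{x\in M(t)\mid f(x)\le\mu\}$$

*is calm at $((0,v),\bar x)$. Then $t\mapsto\operatorname{argmin}\{\tilde f(x,t)\mid x\in M(t)\}$ is calm.*

Calmness of $L$ implies $f(x)\ge v+c\operatorname{dist}(x,S)$ on $M(0)$ near $\bar x$. Condition (3) is weaker: it says exactly that $\tau\mapsto L(0,v+\tau^2)$ is calm. It holds in both counterexamples to the converse of Proposition 2.1 given in [2, Sect. 3].

## 3 Calmness Conditions via Metric Projections

Let $\Pi(t,w)$ be the set of points of $M(t)$ nearest to $w$. We say that $M$ has *calm projections* if there are $\varepsilon,\varrho>0$ with

$$\Pi(t,w)\cap B(\bar x,\varepsilon)\subset\Pi(0,w)+\varrho\|t\|B\qquad\text{whenever }\|t\|\le\varepsilon,\ w\in B(\bar x,\varepsilon).\tag{4}$$

The sets $M(t)$ need not be convex, and nearest points need not be unique.

**Lemma 3.1** *Assume (4). Let $\|t\|\le\varepsilon$ and $M(t)\cap B(\bar x,\varepsilon/3)\ne\emptyset$. Then*

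$$D_t(w):=\tfrac12\operatorname{dist}(w,M(t))^2-\tfrac12\operatorname{dist}(w,M(0))^2$$

*is Lipschitz on $B(\bar x,\varepsilon/3)$ with constant $\varrho\|t\|$.*

*Proof* For $w\in B(\bar x,\varepsilon/3)$ we have $\operatorname{dist}(w,M(t))\le2\varepsilon/3$, so $\emptyset\ne\Pi(t,w)\subset B(\bar x,\varepsilon)$. By (4), there are $y_t\in\Pi(t,w)$ and $y_0\in\Pi(0,w)$ with $\|y_t-y_0\|\le\varrho\|t\|$.

Both squared distances are locally Lipschitz, hence differentiable at almost every $w$. The function $\frac12\|\cdot-y_t\|^2$ majorizes $\frac12\operatorname{dist}(\cdot,M(t))^2$ and agrees with it at $w$. So the gradient of the latter at $w$, if it exists, is $w-y_t$. The same applies to $M(0)$. Thus $\|\nabla D_t(w)\|=\|y_0-y_t\|\le\varrho\|t\|$ almost everywhere in the ball, which proves the assertion. □

**Theorem 3.1** *Let $M$ have calm projections, and let $f$ be an admissible objective. Then $\Psi=\Psi(t,p)$ is calm if and only if $f$ has quadratic growth.*

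*Proof* Assume (3), and let $\varepsilon,\varrho$ be as in (4). Choose $0<R\le\varepsilon/3$ such that $U:=B(\bar x,R)\subset\Omega$, inequality (3) holds on $M(0)\cap U$, and $\nabla f$ is Lipschitz on $U$ with some constant $\ell$. Choose $\eta>0$ with $\eta\ell\le1/2$ and $\eta\|\nabla f\|\le R/8$ on $U$. For $u\in U$ put $w(u):=u-\eta\nabla f(u)$ and

$$\begin{aligned}h(u,y)&:=f(u)+\langle\nabla f(u),y-u\rangle+\frac1{2\eta}\|y-u\|^2\\&\phantom{:}=f(u)-\frac\eta2\|\nabla f(u)\|^2+\frac1{2\eta}\|y-w(u)\|^2.\end{aligned}$$

Since $\eta\ell\le1/2$, we have

$$h(u,y)\ge f(y)+\frac1{4\eta}\|y-u\|^2\qquad\forall u,y\in U.\tag{5}$$

Let $\|t\|\le\varepsilon$ and $x\in\Psi(t,p)\cap B(\bar x,R/16)$. Consider the forward-backward envelope

$$\phi_t(u):=\min_{y\in M(t)}h(u,y),\qquad u\in W:=B(\bar x,R/8),$$

and define $\phi_0$ in the same way with $M(0)$. The minima are attained exactly on $\Pi(t,w(u))$ and $\Pi(0,w(u))$, respectively. Both sets lie in $U$, because $w(u)\in B(\bar x,R/4)$ and both feasible sets meet $B(\bar x,R/16)$. Moreover, $\phi_t-\phi_0=\eta^{-1}D_t\circ w$, and $w$ has Lipschitz constant at most $3/2$. By Lemma 3.1,

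$$\phi_t-\phi_0\ \text{ is Lipschitz on }W\text{ with constant }\ \frac{3\varrho}{2\eta}\|t\|.\tag{6}$$

Let $z\in S$ be nearest to $x$, and put $d:=\|x-z\|$. Then $z\in W$. For $y\in\Pi(0,w(z))$, inequality (5) gives

$$v=h(z,z)\ge h(z,y)\ge v+\frac1{4\eta}\|y-z\|^2.$$

Hence $\Pi(0,w(z))=\{z\}$ and $\phi_0(z)=v$.

Take $\hat z\in\Pi(t,w(z))$. Then $\|\hat z-z\|\le\varrho\|t\|$ by (4), and $\phi_t(z)\ge f(\hat z)$ by (5). Also, $\phi_t(x)\le h(x,x)=f(x)$. Since $x$ solves $P(t,p)$ and $\hat z\in M(t)$, we obtain

$$\phi_t(x)-\phi_t(z)\le f(x)-f(\hat z)\le p(\hat z)-p(x)\le\|p\|\,(d+\varrho\|t\|).\tag{7}$$

Next take $\hat x\in\Pi(0,w(x))$, and put $\gamma:=\frac12\min\{\kappa,1/(4\eta)\}$. By (5), (3) and the triangle inequality,

$$\phi_0(x)-\phi_0(z)\ge\kappa\operatorname{dist}(\hat x,S)^2+\frac1{4\eta}\|\hat x-x\|^2\ge\gamma d^2.\tag{8}$$

Combining (6)–(8) yields

$$\gamma d^2\le\|p\|\,(d+\varrho\|t\|)+\frac{3\varrho}{2\eta}\|t\|\,d.$$

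So either $d\le\varrho\|t\|$, or $\gamma d\le2\|p\|+\frac{3\varrho}{2\eta}\|t\|$. Therefore $\Psi$ is calm.

The converse is a standard argument of Ekeland type and does not need (4). Let $\Psi$ be calm with constants $\varepsilon_1,\varrho_1$. Take $x\in M(0)$ close to $\bar x$ with $d:=\operatorname{dist}(x,S)>0$. Put $\delta:=d/(2\varrho_1)$ and $p:=\delta\|\cdot-x\|$, so that $\|p\|\le\delta\le\varepsilon_1$. Since $f\ge v$ on $M(0)$, some $y\in\Psi(0,p)$ exists, and $\delta\|y-x\|\le f(x)-v$.

If $\|y-x\|<d/2$, then $y\in B(\bar x,\varepsilon_1)$ and $\operatorname{dist}(y,S)>d/2=\varrho_1\delta$, which contradicts calmness. Hence $f(x)-v\ge\delta d/2=d^2/(4\varrho_1)$. □

*Remark 3.1* If $f$ and $M(0)$ are convex, calmness under linear perturbations $p$ already implies (3), by the characterization of subregular convex subdifferentials in [17]. Without convexity, linear perturbations are too few. For $f(x)=x_1^2x_2^2$ on $\mathbb R^2$, no nonzero linear perturbation leaves a global minimizer. Calmness under such perturbations is then trivial, although (3) fails at the origin.

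## 4 Calm Faces and Application to Nonlinear Programs

From now on, $g:\mathbb R^n\to\mathbb R^m$ is continuous and is $C^{1,1}$ near $\bar x$, and $g(\bar x)\le0$. We consider (1) with

$$M(q):=\{x\mid g_i(x)\le q_i(x),\ i=1,\dots,m\},\qquad q\in Q.\tag{9}$$

Here $Q$ consists of the continuous maps $q:\mathbb R^n\to\mathbb R^m$ that are $C^1$ near $\Omega$, with the seminorm

$$\|q\|:=\max_i\max_{x\in\Omega}\big(|q_i(x)|+\|\nabla q_i(x)\|\big).$$

Constant maps $q\equiv b\in\mathbb R^m$ are right-hand side perturbations, and we write $\Psi^0(b):=\Psi(b,0)$. The model also covers continuous data that are jointly $C^{1,1}$ in $x$ and a finite-dimensional parameter near the reference point. Indeed, for small $\Omega$, both $\|p\|$ and $\|q\|$ are then bounded by a multiple of the change in the parameter.

Let $I:=\{i\mid g_i(\bar x)=0\}$. The other constraints remain slack near $\bar x$ for small $\|q\|$, and we use this without further mention. MFCQ means that some $\bar u$ satisfies $\langle\nabla g_i(\bar x),\bar u\rangle<0$ for all $i\in I$. CRCQ means that, for each $J\subset I$, the family $\{\nabla g_j(x)\}_{j\in J}$ has constant rank near $\bar x$.

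### 4.1 Calm Faces

For $J\subset I$ put $g_J:=(g_j)_{j\in J}$ and

$$M_J(b):=\{x\mid g(x)\le b,\ g_J(x)=b_J\},\qquad F_J:=M_J(0).$$

We say that $g$ has *calm faces* if $M_J$ is calm for every $J\subset I$, including $J=\emptyset$. Calmness of $M_J$ is the same as the error bound

$$\operatorname{dist}(x,F_J)\le C\,R_J(x)\ \text{ for }x\text{ near }\bar x,\qquad R_J(x):=|g_J(x)|+\sum_{i\in I\setminus J}g_i(x)_+.\tag{10}$$

To make this condition explicit, call $J\subset I$ *facial* if some $u$ satisfies

$$\langle\nabla g_j(\bar x),u\rangle=0\quad(j\in J),\qquad\langle\nabla g_i(\bar x),u\rangle<0\quad(i\in I\setminus J).$$

The facial sets index the faces of the linearized cone

$$K:=\{u\mid\langle\nabla g_i(\bar x),u\rangle\le0,\ i\in I\}.$$

Call $E\subset J$ a *basis* of $J$ if the gradients $\nabla g_j(\bar x)$, $j\in E$, form a basis of $\operatorname{span}\{\nabla g_j(\bar x)\mid j\in J\}$. We consider the following redundancy property:

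$$\text{for all }x\text{ near }\bar x:\qquad g_E(x)=0,\ \ g_{I\setminus J}(x)\le0\quad\Longrightarrow\quad g_J(x)=0.\tag{11}$$

We need two elementary estimates. Suppose that $\nu$ is supported in $J$ and that $\sum_j\nu_j\nabla g_j(\bar x)=0$. Then $\langle\nu,g\rangle$ vanishes on $F_J$, and its gradient is $O(\|x-\bar x\|)$ on the segment from $x$ to a nearest point of $F_J$. Hence, for $x$ near $\bar x$,

$$|\langle\nu,g(x)\rangle|\le C\|x-\bar x\|\operatorname{dist}(x,F_J).\tag{12}$$

Applying (12) to the relations that express the gradients $\nabla g_j(\bar x)$, $j\in J$, through a basis $E$ gives

$$g_E(x)=0\quad\Longrightarrow\quad|g_J(x)|\le C\|x-\bar x\|\operatorname{dist}(x,F_J).\tag{13}$$

The next lemma needs no constraint qualification.

**Lemma 4.1** *Let $J\subset I$, and let $E$ be any basis of $J$.*

- (a) *If $M_J$ is calm, then (11) holds.*
- (b) *If $M_J$ is not calm, but $M_{J'}$ is calm whenever $J\subsetneq J'\subset I$, then $J$ is facial and (11) fails.*

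*Proof* (a) If $x$ satisfies the premise of (11), then $R_J(x)=|g_J(x)|$. By (13) and (10), $|g_J(x)|\le C\|x-\bar x\|\,|g_J(x)|$. So $g_J(x)=0$ when $x$ is near $\bar x$.

(b) Suppose that $J$ is not facial. By Motzkin's theorem of the alternative, there is a vector $\nu$, supported in $I$, such that $\sum_i\nu_i\nabla g_i(\bar x)=0$ and $0\ne\nu_{I\setminus J}\ge0$. Put $J':=J\cup\operatorname{supp}\nu$, so that $J'\supsetneq J$. Using $|a|=2a_+-a$, we get

$$\sum_{i\in J'\setminus J}\nu_i|g_i(x)|=2\sum_{i\in J'\setminus J}\nu_ig_i(x)_++\sum_{j\in J}\nu_jg_j(x)-\langle\nu,g(x)\rangle.$$

Calmness of $M_{J'}$, together with (12) for $J'$, now gives

$$\operatorname{dist}(x,F_{J'})\le CR_{J'}(x)\le CR_J(x)+C\|x-\bar x\|\operatorname{dist}(x,F_{J'}).$$

Near $\bar x$, the last term can be absorbed on the left. Since $F_{J'}\subset F_J$, this proves (10) for $J$, a contradiction. So $J$ is facial.

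Consequently, in the system $g_E=0$, $g_{I\setminus J}\le0$, the equations have independent gradients at $\bar x$, and some direction in their kernel strictly decreases all the inequalities. By Robinson's theorem [18], such a system has a local error bound. If (11) held, its solution set would coincide with $F_J$ near $\bar x$, and (10) would follow. Hence (11) fails. □

The next lemma connects calm faces with Sect. 3.

**Lemma 4.2** *Let $g$ have calm faces, and let $T$ be a subspace of $Q$. Suppose that there is $C_0>0$ with the following property. For all small $q\in T$, all $w$ near $\bar x$ and all $x\in\Pi(q,w)$ near $\bar x$, there is $\mu\ge0$ with*

$$w-x=\sum_{j\in J}\mu_j\big(\nabla g_j(x)-\nabla q_j(x)\big),\qquad|\mu|\le C_0\|w-x\|,\tag{14}$$

*where $J=\{j\in I\mid g_j(x)=q_j(x)\}$. Then the restriction of $M$ to $T$ has calm projections.*

*Proof* Let $\ell$ be a Lipschitz constant of all $\nabla g_i$ near $\bar x$. Take $q,w,x,\mu$ as stated, with $w$ and $x$ so close to $\bar x$ that $\ell|\mu|\le1/2$.

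We have $R_J(x)\le m\|q\|$. Hence a point $\hat x\in F_J$ nearest to $x$ satisfies $\|x-\hat x\|\le C\|q\|$, where $C$ can be chosen the same for the finitely many sets $J$. With $\xi:=\sum_{j\in J}\mu_j\nabla g_j(\hat x)$, relation (14) gives

$$\|w-\hat x-\xi\|\le C\|q\|.$$

Let $y\in\Pi(0,w)$. Both $y$ and $\hat x$ are near $\bar x$, since $\|y-\bar x\|\le2\|w-\bar x\|$ and $\|\hat x-\bar x\|\le2\|x-\bar x\|$. For $j\in J$ we have $g_j(y)\le0=g_j(\hat x)$, so $\langle\nabla g_j(\hat x),y-\hat x\rangle\le\frac\ell2\|y-\hat x\|^2$. Therefore

$$\langle\xi,y-\hat x\rangle\le\tfrac14\|y-\hat x\|^2.$$

Since $\hat x\in M(0)$, we also have $\|w-y\|\le\|w-\hat x\|$. Expanding the squares gives

$$\|y-\hat x\|^2\le2\langle w-\hat x,y-\hat x\rangle\le\tfrac12\|y-\hat x\|^2+C\|q\|\,\|y-\hat x\|.$$

Thus $\|y-\hat x\|\le C\|q\|$, and so $\|x-y\|\le C\|q\|$. □

### 4.2 The Weakest Constraint Qualification

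We can now state the main result.

**Theorem 4.1** *Consider the system (9), and assume MFCQ at $\bar x$. The following properties are equivalent:*

- (i) *$g$ has calm faces.*
- (ii) *Every facial set $J\subset I$ has a basis $E$ for which (11) holds.*
- (iii) *$M=M(q)$ has calm projections.*
- (iv) *For every admissible objective with quadratic growth, $\Psi=\Psi(q,p)$ is calm.*
- (v) *For every admissible objective with quadratic growth, $\Psi^0=\Psi^0(b)$ is calm.*

*If they hold, then for every admissible objective, $\Psi$ is calm if and only if (3) is satisfied.*

*Proof* Lemma 4.1(a) gives (i) ⇒ (ii). If (i) fails, apply Lemma 4.1(b) to a maximal set $J$ for which $M_J$ is not calm. This shows that (ii) fails.

For (i) ⇒ (iii), scale the MFCQ direction so that $\langle\nabla g_i(x)-\nabla q_i(x),\bar u\rangle\le-1$ for all $i\in I$, all $x$ near $\bar x$ and all small $q$. Then the Karush–Kuhn–Tucker (KKT) conditions hold at every $x\in\Pi(q,w)$ near $\bar x$. They give the equation in (14), and multiplying it by $\bar u$ yields $|\mu|\le\|\bar u\|\,\|w-x\|$. So Lemma 4.2 applies with $T=Q$.

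Theorem 3.1 gives (iii) ⇒ (iv) and the final assertion. The implication (iv) ⇒ (v) is trivial, and (v) ⇒ (i) is Proposition 4.1 below. □

**Proposition 4.1** *Assume MFCQ at $\bar x$, and suppose that $g$ does not have calm faces. Then there is an admissible objective with quadratic growth for which $\Psi^0$ is not calm.*

The solution set will consist of $\bar x$ and a sequence $z_k\to\bar x$. We construct right-hand sides $b_k$ of size $O(r_k)$ and feasible points $x_k\in M(b_k)$ whose distance from $z_k$ is much larger than $r_k$. The objective is then chosen so that $x_k$ is better than every feasible point within distance $O(r_k)$ of the solution set.

*Proof* Assume $\bar x=0$. Let $J$ be maximal among the sets for which $M_J$ is not calm, and let $E$ be a basis of $J$. By Lemma 4.1(b), property (11) fails. Hence $J\ne\emptyset$ and $E$ has fewer than $n$ elements. By MFCQ, $E\ne\emptyset$.

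Complete $u=g_E(x)$ by linear functions $\zeta$ of $x$ to a $C^{1,1}$ coordinate system $(u,\zeta)$ near $0$. In Steps 1–3, sums, segments and derivatives refer to these coordinates, and we write $y=(u^y,\zeta^y)$. Distances in the two coordinate systems agree up to constant factors.

Let $G$ denote $g_J$ in the new coordinates. By the choice of $E$ and by MFCQ, there is a vector $e$ such that

$$G_E(u,\zeta)=u,\qquad\partial_\zeta G(0)=0,\qquad\partial_uG_j(y)\,e\le-1\quad(j\in J,\ y\text{ near }0).\tag{15}$$

*Step 1: Choice of the scales.* Let $a=(0,\zeta)$ be near $0$ with $g_{I\setminus J}(a)\le0$, and let $i\in I\setminus J$. By (13) and calmness of $M_{J\cup\{i\}}$,

$$|G(a)|\le C\|a\|\operatorname{dist}(a,F_{J\cup\{i\}})\le C\|a\|\big(|G(a)|+|g_i(a)|\big).$$

For small $\|a\|$ this gives

$$|G(a)|\le C\|a\|\,|g_i(a)|\qquad(i\in I\setminus J).\tag{16}$$

Since (11) fails, there are such points $a$ arbitrarily close to $0$ with $G(a)\ne0$. Move from $a$ towards $0$ along the segment, up to the first zero of $G$. By (16), all $g_i$ with $i\in I\setminus J$ stay negative before this zero is reached. On this half-open segment, $\log|G|$ is locally Lipschitz and tends to $-\infty$. So $\|\partial_\zeta G\|/|G|$ is unbounded there.

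We therefore find points $a_k=(0,\zeta_k)\to0$ for which the numbers

$$r_k:=|G(a_k)|,\qquad\sigma_k:=\max_{\|\omega\|=1}|\partial_\zeta G(a_k)\omega|,\qquad\theta_k:=\min\big(\{1\}\cup\{-g_i(a_k)\mid i\in I\setminus J\}\big)$$

are positive and satisfy $r_k=o(\sigma_k)$. Moreover, $\sigma_k\to0$ by (15), and $r_k=o(\theta_k)$ by (16). Let $d_k$ be the geometric mean of $r_k$ and $\min\{\sigma_k,\theta_k,r_k/\sigma_k\}$. From now on we usually omit the index $k$. As $k\to\infty$, we have $d\to0$ and

$$r=o(d),\qquad d=o(\theta),\qquad d^2=o(\sigma d),\qquad\sigma d=o(r).\tag{17}$$

*Step 2: The unperturbed minimizers.* For $u$ in a small fixed closed ball around $0$, consider the problem

$$-\sum_{j\in J}G_j(u,\zeta^a)\to\min_u\quad\text{s.t. }G(u,\zeta^a)\le0.$$

On the feasible set, the objective equals $|G(u,\zeta^a)|$. By (15), the point $u=re$ is feasible and has value $O(r)$. Let $z=(u^z,\zeta^a)$ be a minimizer. Then $|u^z|\le|G(z)|=O(r)$, and $r=|G(a)|\le|G(z)|+C|u^z|\le C|G(z)|$. Hence

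$$\|z-a\|=O(r),\qquad cr\le|G(z)|\le Cr.\tag{18}$$

In particular, $z\ne0$. Since $r=o(\theta)$, we have $z\in M(0)$ for large $k$.

The ball constraint is inactive at $z$, and $e$ is an MFCQ direction. So there is a multiplier $\lambda\in\mathbb R^J_+$, supported in $A:=\{j\in J\mid G_j(z)=0\}$, such that $\nu:=(1,\dots,1)-\lambda$ satisfies

$$\nu^\top\partial_uG(z)=0,\qquad\langle\nu,G(z)\rangle=-|G(z)|.\tag{19}$$

Multiplying the first equation by $e$ shows that $\lambda$ is nonzero and bounded in $k$. After passing to a subsequence, the nonempty set $A$ does not depend on $k$. For every $s\in\mathbb R^J_+$, we then have

$$|s|=\langle\nu,s\rangle+\langle\lambda,s\rangle\le\langle\nu,s\rangle+C|s_A|.\tag{20}$$

*Step 3: The perturbations.* Choose a unit vector $\omega$ with $|\partial_\zeta G(a)\omega|=\sigma$, and choose its sign so that $\langle\nu,\partial_\zeta G(a)\omega\rangle\le0$. Define

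$$x:=z+(re,d\omega),\qquad b_J:=G(x),\qquad b_i:=0\ \ (i\notin J),\qquad\beta:=-\sum_{j\in A}b_j.$$

Since $d=o(\theta)$, we have $x\in M(b)$ for large $k$. Since $G$ is $C^{1,1}$ and $\|z-a\|=O(r)$, all points $y$ with $\|y-z\|=O(d)$ satisfy

$$G(y)=G(z)+\partial_uG(z)(u^y-u^z)+\partial_\zeta G(a)(\zeta^y-\zeta^a)+O(d^2).\tag{21}$$

For $y=x$, this reads $b_J=G(z)+r\,\partial_uG(z)e+o(r)$, by (17). Using (15), (18) and (19), we obtain for large $k$

$$|b|=O(r),\qquad r/2\le\beta\le Cr,\qquad\langle\nu,b_J\rangle\le-cr.\tag{22}$$

For $y\in M(b)$, let $s(y):=b_J-g_J(y)\ge0$ be the vector of slacks. We claim that any points $y=y_k\in M(b_k)$, given along a subsequence, satisfy for large $k$

$$\|y-z\|=O(r)\quad\Longrightarrow\quad|s_A(y)|\ge c\,\sigma d,\tag{23}$$

$$\|y\|=O(r)\quad\Longrightarrow\quad|s_A(y)|\ge c\,r.\tag{24}$$

To prove (23), subtract (21) for $y$ from (21) for $x$. We have $u^x-u^y=s_E(y)$ and $\zeta^x-\zeta^y=d\omega+O(r)$. So (17) gives

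$$s(y)=\partial_uG(z)\,s_E(y)+d\,\partial_\zeta G(a)\omega+o(\sigma d).$$

Taking norms yields $\sigma d\le C|s(y)|+o(\sigma d)$. Multiplying by $\nu$ yields $\langle\nu,s(y)\rangle\le o(\sigma d)$, by (19) and the choice of $\omega$. Now (23) follows from (20).

To prove (24), note that the derivative of $\langle\nu,G\rangle$ at $z$ tends to zero, by (19) and (15). Since $z\to0$ and $\nu$ is bounded, so does its derivative at $0$. Hence $\|y\|=O(r)$ implies $\langle\nu,G(y)\rangle=o(r)$. By (22), we get $\langle\nu,s(y)\rangle\le-cr$ for large $k$, and (20) gives (24).

*Step 4: The objective.* We return to the original coordinates. By (17) and (22),

$$\varepsilon_k:=\big(\|x_k\|^2+d_k^2/\beta_k\big)^{1/2}\to0.$$

Since $0\ne z_k\to0$ and $0<r_k\to0$, we can select a subsequence inductively such that

$$\|z_j\|\le r_k\quad(j>k),\qquad\|z_j\|>\varepsilon_k+\sqrt{r_k}\quad(j<k).\tag{25}$$

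We may also assume that $z_k\in M(0)$, $x_k\in M(b_k)$ and (22) hold for all $k$. Put $Z:=\{0\}\cup\{z_k\mid k\in\mathbb N\}$.

By the theorem on the regularized distance [19, Ch. VI, Thm. 2], there is a smooth function $\delta$ on $\mathbb R^n\setminus Z$ with

$$c\operatorname{dist}(\cdot,Z)\le\delta\le C\operatorname{dist}(\cdot,Z),\qquad\|\nabla\delta\|\le C,\qquad\|\nabla^2\delta\|\le C/\operatorname{dist}(\cdot,Z).$$

Extend $\Delta:=\delta^2$ by zero to $Z$. Its gradient is $O(\operatorname{dist}(\cdot,Z))$, and its Hessian is bounded off $Z$. So $\Delta$ is $C^{1,1}$ on $\mathbb R^n$. Since $\|x_k-z_k\|=O(d_k)$, we can multiply $\Delta$ by a positive constant so that $\Delta(x_k)\le d_k^2$ for all $k$. Define

$$f(y):=-(1+\|y\|^2)\sum_{j\in A}g_j(y)+\Delta(y).$$

We have $f\ge\Delta$ on $M(0)$, and $f=0$ on $Z\subset M(0)$. Thus $f$ is admissible, $S=Z$, and (3) holds.

*Step 5: Failure of calmness.* For $y\in M(b)$ we have $-\sum_{j\in A}g_j(y)=\beta+|s_A(y)|$. Since $s(x)=0$, it follows that

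$$f(y)\ge\beta+\beta\|y\|^2+|s_A(y)|,\qquad f(x)\le\beta+\beta\|x\|^2+d^2.$$

So $f$ is coercive on $M(b)$. A global minimizer $y=y_k\in\Psi^0(b_k)$ therefore exists, and it satisfies

$$\beta\|y\|^2+|s_A(y)|\le\beta\|x\|^2+d^2.\tag{26}$$

In particular, $\|y_k\|\le\varepsilon_k\to0$ and $|s_A(y)|=o(r)$.

Suppose that $\Psi^0$ is calm. Then $\operatorname{dist}(y_k,Z)=O(r_k)$. By (25), every $z_j$ with $j<k$ has distance greater than $\sqrt{r_k}$ from $y_k$, while every $z_j$ with $j>k$ lies in $B(0,r_k)$. So along a subsequence, either $\|y\|=O(r)$ or $\|y-z\|=O(r)$.

The first case contradicts (24), because $|s_A(y)|=o(r)$. In the second case $\|x-y\|=O(d)$, and (26) gives

$$|s_A(y)|\le\beta\big(\|x\|^2-\|y\|^2\big)+d^2\le Crd+d^2=o(\sigma d).$$

This contradicts (23). Hence $\Psi^0$ is not calm. □

*Remark 4.1* The objective constructed above is in general only $C^{1,1}$. We do not claim that (v) implies (i) if (v) is required only for $C^2$ objectives. However, quadratic objectives suffice when the constants are required to be uniform. Indeed, by Theorem 3.1, condition (4) for right-hand side perturbations alone implies (v). Under MFCQ, it is therefore also equivalent to (i).

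The following examples show that, under MFCQ, calm faces are neither as strong as CRCQ nor automatic.

*Example 4.1* In $\mathbb R^4$, let $\bar x=0$ and

$$g(x)=(x_1-x_3,\ -x_1-x_3,\ x_2-x_3,\ -x_2-x_3+x_1x_4).$$

MFCQ holds with $\bar u=(0,0,1,0)$. CRCQ fails, because the Jacobian has rank $3$ at the origin and rank $4$ wherever $x_1\ne0$.

Any three of the gradients at the origin are independent, so (11) has to be checked only for $J=I$. The equations $g_1=g_2=g_3=0$ give $x_1=x_2=x_3=0$, and hence $g_4=0$. By Theorem 4.1, every admissible objective with quadratic growth has a calm argmin mapping on this system. □

*Example 4.2* In $\mathbb R^2$, let $\bar x=0$ and $g(x)=(-x_2,\ x_1^N-x_2)$ with even $N\ge2$. The constraints are convex and have a Slater point, but (11) fails for $J=I$.

For $N=2$, the objective $f(x)=x_2-x_1^2/2$ has quadratic growth, while $\Psi^0(0,\tau)=\{(\pm\sqrt\tau,0)\}$ for $\tau>0$.

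For general $N$, the system has the same derivatives at $0$, up to order $N-1$, as the linear system $(-x_2,-x_2)$, which has calm faces. So derivatives at $\bar x$ up to a fixed order cannot decide property (v). □

### 4.3 Programs without the Mangasarian–Fromovitz Condition

For full perturbations, the standing assumption of Theorem 4.1 can be removed.

**Theorem 4.2** *Consider the system (9), with no constraint qualification assumed. The mapping $\Psi=\Psi(q,p)$ is calm for every admissible objective with quadratic growth if and only if one of the following holds:*

- (a) *The linearized cone $K$ equals $\{0\}$.*
- (b) *MFCQ holds at $\bar x$, and $g$ has calm faces.*

*Proof* Assume $\bar x=0$. If $K=\{0\}$, compactness of the unit sphere gives $\max_{i\in I}g_i(x)\ge c\|x\|$ near $0$. So $\|x\|\le C\|q\|$ for all $x\in M(q)$ near $0$, and $\Psi$ is calm.

In view of Theorem 4.1, it remains to find a counterexample when $K$ contains a unit vector $u$ and MFCQ fails. We distinguish two cases.

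*Case 1: $0$ is isolated in $M(0)$.* Choose $\alpha>0$ so large that $f(y):=\alpha\|y\|^2-\langle u,y\rangle$ is positive on $M(0)\setminus\{0\}$. Then $S=\{0\}$, and (3) holds trivially.

For small $\tau>0$, put $b_i:=g_i(\tau u)_+$. Since $u\in K$, we have $|b|=O(\tau^2)$. A minimizer $y_\tau\in\Psi^0(b)$ exists, and $f(y_\tau)\le f(\tau u)\le-\tau/2$. Hence $\tau/2\le\|y_\tau\|\le1/\alpha$. Every cluster point of $y_\tau$ as $\tau\downarrow0$ lies in $M(0)$ and has $f\le0$, so $y_\tau\to0$. Thus $\Psi^0$ is not calm.

*Case 2: There are points $x\in M(0)$ with $0<\tau:=\|x\|\to0$.* Take $f(y):=\|y\|^2$, so that $S=\{0\}$ and (3) holds. Since MFCQ fails, Gordan's theorem gives $\nu\ge0$, supported in $I$, with $|\nu|=1$ and $\sum_i\nu_i\nabla g_i(0)=0$. Hence

$$\langle\nu,g(y)\rangle=O(\|y\|^2).$$

As $g(x)\le0$, this implies $g_i(x)=O(\tau^2)$ for $i\in\operatorname{supp}\nu$. Define

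$$q_i(y):=g_i(x)+\tau^{1/2}\langle x,y-x\rangle\quad(i\in\operatorname{supp}\nu),\qquad q_i:=0\quad\text{otherwise}.$$

Then $\|q\|=O(\tau^{3/2})$ and $x\in M(q)$. So some $y\in\Psi(q,0)$ exists, and $\|y\|\le\tau$. If $\Psi$ were calm, we would have $\|y\|=O(\tau^{3/2})$, and therefore

$$-C\tau^3\le\langle\nu,g(y)\rangle\le\langle\nu,q(y)\rangle\le\tau^{1/2}\big(\langle x,y\rangle-\tau^2\big)\le C\tau^3-\tau^{5/2}.$$

This is impossible for small $\tau$. □

If only the right-hand sides of the constraints are perturbed, MFCQ is not necessary.

**Corollary 4.1** *Assume CRCQ at $\bar x$ for the system (9), and let $f$ be an admissible objective. Then $(b,p)\mapsto\Psi(b,p)$ is calm if and only if $f$ has quadratic growth. In particular, this holds for every finite system of linear inequalities.*

*Proof* Let $E$ be a basis of some $J\subset I$. By CRCQ, for $x$ near $\bar x$, each $\nabla g_j(x)$ with $j\in J$ lies in the span of the gradients indexed by $E$. So $g_J$ is constant on the manifold $\{g_E=0\}$ near $\bar x$, and (11) holds. By Lemma 4.1(b), $g$ has calm faces.

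Let $x\in\Pi(b,w)$ be near $\bar x$, with $b$ small. CRCQ holds at $x$ for the system $g\le b$, so KKT multipliers exist [12]. By Carathéodory's theorem, we can choose them so that the gradients in their support are linearly independent at $x$. By CRCQ, these gradients are independent at $\bar x$, hence uniformly independent near $\bar x$. This gives (14). Now apply Lemma 4.2 with $T=\mathbb R^m$, and then Theorem 3.1. □

Equations can be included in Corollary 4.1 by writing them as pairs of inequalities, since this preserves CRCQ.

## 5 Conclusions

The results of [1, 2] reduce calmness of the argmin mapping to calmness of a level set system, which requires linear growth. For programs with $C^{1,1}$ data and finitely many inequalities, we have found the corresponding reduction under quadratic growth. The systems to be tested are the faces of the constraints, and they do not involve the objective.

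Under MFCQ, calm faces are necessary and sufficient for quadratic growth to imply calmness for all $C^{1,1}$ objectives. The answer is the same for right-hand side perturbations as for perturbations of all data. No convexity, uniqueness of multipliers or regularity of the solution set is needed.

A particular objective can still have a calm argmin mapping when some face is not calm, for instance by Proposition 2.1. For semi-infinite and conic constraints, Theorem 3.1 applies as it stands, but we have not characterized calm projections in terms of their data.
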